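# Backward Sampling for Partially Observed Diffusions without Diffusion Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study the conditional particle filter for a $d$-dimensional diffusion that is observed at $T$ unit times and discretized with step $\Delta$. Ordinary backward sampling degenerates as $\Delta\to0$, and the usual remedy is to simulate diffusion bridges. We ask how well one can do without them, when the new path must be assembled from points that the $N$ particles have already visited. We introduce a backward pass, of cost linear in $N$, that changes particle where two trajectories meet. For elliptic diffusions on the torus we prove that it contracts relative entropy at a rate of order $\min\{1,N^2\kappa\}$, uniformly in $T$. Here $\kappa$ is $1$, $1/\log(1/\Delta)$ or $\Delta^{(d-2)/2}$ according as $d=1$, $d=2$ or $d\geq3$. We also prove that no backward pass that preserves the smoother does better, up to a constant if $d\leq2$ and up to a logarithmic factor if $d\geq3$. Thus two particles suffice in one dimension, order $\sqrt{\log(1/\Delta)}$ particles are necessary and sufficient in two, and the requirement in higher dimensions is $\Delta^{-(d-2)/4+o(1)}$.

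## 1 Introduction

Diffusions that are seen only through noisy measurements at discrete times are standard models in finance, ecology and engineering. Inference for them rests on the smoother, which is the law of the hidden path given the data. We consider sampling the smoother when there are $T$ observations and the diffusion is replaced by its Euler–Maruyama scheme with step $\Delta$. One would like a sampler that deteriorates neither as $T$ grows nor as $\Delta$ shrinks.

The conditional particle filter (CPF) of [2] surrounds the current path, called the reference, with $N-1$ simulated particles and then selects a new path. If the selection is made by tracing ancestors, $N$ must in general grow in proportion to $T$ [3, 16]. Backward sampling [22] and the equivalent ancestor sampling [17] remove this requirement. When the transition densities are bounded above and below, a large enough $N$ gives a convergence rate that is uniform in $T$ [12] and a mixing time $O(\log T)$ [9].

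These density bounds are lost as $\Delta\to0$, and backward sampling then degenerates [10, 15, 21]. The known remedies either simulate new points or change the forward pass. They include rejuvenation [15], bridge backward sampling [10], coupled forward moves [8], and the reparameterization in [21, 23] by the guided bridges of [20]. Alvarez & Jasra [1] build an unbiased parameter estimator on the last of these. One of their two reasons for using bridges is the failure of backward sampling for the plain Euler scheme on fine grids. Bridges have a price, however. They require an auxiliary process, and their weights can have infinite variance when the diffusion coefficient depends on the state [24, Section 5.2].

The failure described in [1] concerns one particular backward pass. It leaves open a question that, to our knowledge, has not been posed: *does the plain Euler particle system contain a good new path, which a better backward pass could find?* Our contributions are the following.

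- We construct a reversible backward pass that uses only the existing particles and the one-step Euler density.
- We determine the order of its spectral gap, uniformly in $T$, for every $N\geq2$, every step size and every dimension. We prove entropy contraction at the same rate.
- We prove an upper bound on the gap of every valid backward pass, whatever its cost. The new pass attains this bound up to a constant if $d\leq2$, and up to a logarithmic factor if $d\geq3$.

In particular, a backward pass alone can make the CPF stable in both $T$ and $\Delta$ with a bounded number of particles if and only if $d=1$.

Several ingredients come from elsewhere. Joining one-dimensional paths where they cross is the idea of [4]. Exchanging pieces of two paths by a Metropolis move is familiar from path integral and evolutionary Monte Carlo [6, 14]. Updating the ancestry of the reference by a Markov kernel is the principle of [15]. In the proofs, the comparison with an erasure channel follows the idea of [19], and Lemma A.9 is a block factorization of entropy of the type in [5]. Lemma A.1 is a crude form of the principle that a moving target is no harder to hit than a fixed one [18]. The process in Lemma A.10 resembles the ancestral selection graph of [11].

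Section 2 states the problem and Section 3 gives the new algorithm. Section 4 contains the theorems and a discussion of their consequences and limits. All proofs are in Appendix A.

## 2 Problem

### 2.1 Model

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. The hidden process takes values in $\mathbb T^d$ and solves
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0\sim\nu,$$
where $W$ is a $d$-dimensional Brownian motion and $\nu$ is any probability measure. Put $\Sigma=\sigma\sigma^\top$. The observation at time $k\in\mathbb N$ has likelihood $g_k(X_k)>0$, and the first $T$ observations are used. The data and any static parameter are fixed and omitted from the notation.

### 2.2 Time Discretization

Let $l\geq1$ and $\Delta=2^{-l}$. From now on all times are multiples of $\Delta$. An *Euler chain* is a Markov chain on $\mathbb T^d$ with one-step density
$$q(x,y)=\sum_{j\in\mathbb Z^d}\varphi\big(y+j;\,x+\mu(x)\Delta,\,\Sigma(x)\Delta\big),$$
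where $\varphi$ is the Gaussian density. We cut a path $\mathbf z=(z_1,\dots,z_T)$ into the segments
$$z_1=(x_0,x_\Delta,\dots,x_1),\qquad z_k=(x_{k-1+\Delta},\dots,x_k),\quad k\geq2 .$$
For the Euler chain started from $\nu$, let $M_1$ be the law of $z_1$ and let $M(x_{k-1},\cdot)$ be the conditional law of $z_k$. The smoother is
$$\pi(d\mathbf z)\propto\Big\{\prod_{k=1}^Tg_k(x_k)\Big\}M_1(dz_1)\prod_{k=2}^TM(x_{k-1},dz_k).$$

### 2.3 Bridge-Free Approach

Algorithm 1 is the usual forward pass of the CPF.

**Algorithm 1 (Forward Pass).**

1. Input a reference $\mathbf z$ and $N\geq2$. Set $Z_k^N=z_k$ for all $k$, and $A_k^N=N$ for $k\geq2$.
2. For $i<N$, independently sample $Z_1^i\sim M_1$.
3. For $k=2,\dots,T$, and independently for $i<N$, sample a parent $A_k^i=a\in\{1,\dots,N\}$ with probability proportional to $g_{k-1}(X_{k-1}^a)$. Then sample $Z_k^i\sim M(X_{k-1}^{a},\cdot)$.

Here $X_t^i$ is the entry of $(Z_1^i,\dots,Z_T^i)$ at time $t$. The particles with $i<N$ are called *free*.

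A *selection rule* is any randomized procedure that sees all the variables of Algorithm 1 and returns a path $\mathbf z'$ such that
$$x'_t\in\{X_t^1,\dots,X_t^N\}\qquad\text{for every }t\in\{0,\Delta,\dots,T\}.$$
Together with Algorithm 1 it defines a Markov kernel $K(\mathbf z,d\mathbf z')$. The rule is *valid* if $\pi K=\pi$. Ancestor tracing, backward sampling, ancestor sampling and Metropolized backward sampling [7] are examples. In general a valid rule may change particle at every Euler step, need not be reversible, and may have any cost.

We measure a valid rule by
$$\mathrm{Gap}(K)=1-\sup\big\{\|Kf\|_{L^2(\pi)}:\ \pi(f)=0,\ \|f\|_{L^2(\pi)}=1\big\}.$$
Our objective is to determine the best gap that can be guaranteed for every horizon,
$$\gamma_\star(N,l)=\inf_{T\geq1}\ \sup_{K\text{ valid}}\mathrm{Gap}(K),$$
and to attain it with a practical rule.

## 3 Methodology

### 3.1 Crossover of Two Paths

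For $k\geq2$ we call $\xi_k^i=(A_k^i,Z_k^i)$ a *strand*. We regard it as a path on $[k-1,k]$ whose first point is the position of the parent, marked with the parent's label. We also put $\xi_1^i=Z_1^i$. The $N$ strands with index $k$ form *layer* $k$.

Ordinary backward sampling tries to change particle once per unit of time. Algorithm 2 tries at every Euler step, by exchanging the pasts of two strands.

**Algorithm 2 (Crossover).**

1. Input two strands $u,v$ on $[k-1,k]$.
2. For $t=k-1,\dots,k-\Delta$, compute
$$R_t=\frac{q(u_t,v_{t+\Delta})\,q(v_t,u_{t+\Delta})}{q(u_t,u_{t+\Delta})\,q(v_t,v_{t+\Delta})}.$$
Independently for each $t$, set $\chi_t=1$ with probability $\frac12\min\{1,R_t\}$, and $\chi_t=0$ otherwise.
3. Exchange $u_t$ and $v_t$ at every $t<k$ for which $\chi_t+\chi_{t+\Delta}+\dots+\chi_{k-\Delta}$ is odd. At $t=k-1$ the parent labels move with the positions.
4. Output the two resulting strands.

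The end points $u_k$ and $v_k$ do not move. The parents are exchanged with probability
$$\frac12\Big(1-\prod_t\big(1-\min\{1,R_t\}\big)\Big)\ \geq\ \frac12\max_t\min\{1,R_t\}.\tag{3.1}$$

### 3.2 Final Approach

The new backward pass traces ancestors while it is away from the reference. When it is on the reference, it tries to leave by crossovers.

**Algorithm 3 (Crossover CPF).**

1. Run Algorithm 1. Sample $J_T=i$ with probability proportional to $g_T(X_T^i)$.
2. For $k=T,\dots,2$:
   - If $J_k\neq N$, set $(J_{k-1},z_k')=\xi_k^{J_k}$.
   - If $J_k=N$, perform a *sweep*. Set $u=\xi_k^N$. For each $i<N$, taken in a uniformly random order, replace $u$ by the first output of Algorithm 2 applied to $(u,\xi_k^i)$. Then set $(J_{k-1},z_k')=u$.
3. Set $z_1'=Z_1^{J_1}$ and output $\mathbf z'$.

This is a selection rule, and we denote its kernel by $K^\times$. It uses $O(NT\Delta^{-1})$ evaluations of $q$, which is the order of the number of Euler steps in the forward pass. Its only tuning parameter is $N$.

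## 4 Theory

### 4.1 Assumptions

**(A1)** The functions $\mu$ and $\sigma$ are Lipschitz on $\mathbb T^d$, and $\Sigma(x)$ is positive definite for every $x$.

**(A2)** There is a $G<\infty$ such that $g_k(x)\leq G\,g_k(y)$ for all $k\in\mathbb N$ and $x,y\in\mathbb T^d$.

Throughout, $c$ and $C$ are positive constants that depend only on $(d,\mu,\sigma,G)$ and may change from line to line. They never depend on $T$, $N$ or $l$.

#### 4.1.1 Discussion of Assumptions

The compact state space and (A2) make the model strongly mixing over one unit of time. This is the usual setting for results that are uniform in $T$ [9, 12]. The weight assumption in [1] also amounts to compactness, as is noted there. Both of our assumptions concern the model alone, and nothing is assumed about the weights of an algorithm. Algorithm 3 and the proof of its reversibility apply without change on $\mathbb R^d$, but the rates are proved only on the torus.

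### 4.2 Main Results

Define
$$\kappa_l=\begin{cases}1,&d=1,\\ 1/l,&d=2,\\ \Delta^{(d-2)/2},&d\geq3,\end{cases}\qquad\quad \bar\kappa_l=\begin{cases}\kappa_l,&d\leq2,\\ l^{(d-2)/2}\kappa_l,&d\geq3,\end{cases}\qquad\quad \delta=\min\{1,N^2\kappa_l\}.$$
We write $\mathrm{KL}$ for relative entropy. Both theorems are proved in Appendix A.7.

**Theorem 4.1.** *Assume (A1-2). For all $T\geq1$, $N\geq2$ and $l\geq1$, the kernel $K^\times$ is $\pi$-reversible, and every probability measure $\zeta$ on paths satisfies*
$$\mathrm{KL}(\zeta K^\times\,|\,\pi)\leq(1-c\,\delta)\,\mathrm{KL}(\zeta\,|\,\pi).\tag{4.1}$$
*Moreover $c\,\delta\leq\inf_{T\geq1}\mathrm{Gap}(K^\times)\leq C\delta$.*

**Theorem 4.2.** *Assume (A1-2) and $d\geq2$. Let $K$ be the kernel of any valid selection rule, let $\mathbf z\sim\pi$ and let $\mathbf z'\sim K(\mathbf z,\cdot)$. Then for all $T\geq1$, $N\geq2$, $l\geq1$ and $k\in\{1,\dots,T\}$,*
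$$\mathbb P(x_k'\neq x_k)\leq C\big(N^2\bar\kappa_l+Ne^{-c(T-k)/N}\big).\tag{4.2}$$
*In particular $\mathrm{Gap}(K)\leq C(N^2\bar\kappa_l+Ne^{-cT/N})$.*

### 4.3 Implication of Main Results

Together the theorems give, in every dimension,
$$c\min\{1,N^2\kappa_l\}\ \leq\ \gamma_\star(N,l)\ \leq\ C\min\{1,N^2\bar\kappa_l\}.$$
The table gives the order of $N$ for which the gap stays bounded away from zero as $T\to\infty$ and $\Delta\to0$.

| Dimension | Sufficient for Algorithm 3 | Necessary for every valid rule |
|---|---|---|
| $d=1$ | $2$ | $2$ |
| $d=2$ | $\sqrt{\log(1/\Delta)}$ | $\sqrt{\log(1/\Delta)}$ |
| $d\geq3$ | $\Delta^{-(d-2)/4}$ | $\{\Delta\log(1/\Delta)\}^{-(d-2)/4}$ |

The rate has a simple interpretation. Two independent Euler chains come within distance $\sqrt\Delta$ during one unit of time with probability of order $\kappa_l$. Going backwards in time, the new path therefore leaves the reference at rate about $N\kappa_l$. Resampling returns it to the reference at rate about $1/N$. The ratio of these rates is $N^2\kappa_l$, so the number of particles need only be of order $\kappa_l^{-1/2}$ rather than $\kappa_l^{-1}$.

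If the chain is started from the Euler prior $\zeta$, then $\mathrm{KL}(\zeta|\pi)\leq T\log G$. By (4.1) and Pinsker's inequality, it is within $\epsilon\in(0,1)$ of $\pi$ in total variation after $C\delta^{-1}\log(2T/\epsilon)$ iterations. With $N=\lceil\kappa_l^{-1/2}\rceil+1$ the total cost is
$$O\big(T\Delta^{-1}\kappa_l^{-1/2}\log(2T/\epsilon)\big).$$
For this $N$, the ergodic average of any $f\in L^2(\pi)$ has asymptotic variance at most $C\,\mathrm{Var}_\pi(f)$. Writing down a single path already costs $T\Delta^{-1}$. Hence, in cost per effectively independent path, bridges can save at most a constant factor when $d=1$ and at most a factor of order $\sqrt{\log(1/\Delta)}$ when $d=2$.

The results have the following limits.

- Theorem 4.2 concerns the forward pass of Algorithm 1. It does not cover other resampling schemes or dependent forward moves.
- We do not know whether the logarithmic factor for $d\geq3$ can be removed.
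- The other use of bridges in [1], a score identity for parameters in $\sigma$, is not addressed.
- The constants have not been optimized, and we report no simulations.

## Appendix A: Mathematical Results

### A.1 Structure

Appendix A.2 estimates the probability that Euler chains meet. Appendix A.3 describes the forward pass in stationarity, and Appendix A.4 analyzes Algorithm 3. Appendix A.5 gives an entropy inequality for $\pi$. Appendix A.6 bounds the set of particles that any rule can reach. The theorems are deduced in Appendix A.7. We assume (A1-2) throughout and write $n=N-1$.

We use the following result of Lemaire & Menozzi [13, Theorem 2.1]. Suppose that the drift is bounded and that $\Sigma$ is bounded, uniformly elliptic and Hölder continuous. Then the density $p_s$ of the Euler scheme on $\mathbb R^d$ after a time $s\in(0,3]$ satisfies
$$C^{-1}s^{-d/2}e^{-C\|x-y\|^2/s}\leq p_s(x,y)\leq Cs^{-d/2}e^{-\|x-y\|^2/(Cs)},\tag{A.1}$$
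with $C$ independent of $\Delta$.

Let $q_s$ be the corresponding density on $\mathbb T^d$, so that $q=q_\Delta$. Summing (A.1) over $\mathbb Z^d$ gives, for $s\in(0,3]$,
$$q_s(x,y)\leq Cs^{-d/2},\qquad\int q_s(x,y)\,dx\leq C,\qquad q_s(x,y)\geq cs^{-d/2}\ \text{ if }|x-y|\leq3\sqrt s.\tag{A.2}$$
It also gives a constant $\Lambda>1$ such that
$$\Lambda^{-1}\leq q_s(x,y)\leq\Lambda\qquad\text{for }s\in[\tfrac12,1].\tag{A.3}$$
We put $m=q_1$ and $\Gamma=G\Lambda^2$.

Let $\psi_k(y)=g_k(y)\,\mathbb E[\prod_{j=k+1}^Tg_j(x_j)\,|\,x_k=y]$, where the expectation is for the Euler chain. By assumption (A2) and the bound (A.3), $\psi_k(y)\leq\Gamma\psi_k(y')$ for all $y,y'$. Therefore, for $k\geq2$,
$$\pi(dz_k\,|\,z_1,\dots,z_{k-1})=\frac{\psi_k(x_k)\,M(x_{k-1},dz_k)}{\int m(x_{k-1},y)\psi_k(y)\,dy}\leq\Gamma M(x_{k-1},dz_k).\tag{A.4}$$

### A.2 Results for the Euler Scheme

The first lemma holds for every path $u$, however irregular.

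**Lemma A.1.** *Let $u$ be any fixed path on $[0,1]$ and let $V$ be an Euler chain with any starting point. Then Algorithm 2 applied to $(u,V)$ exchanges the parents with probability at least $c\kappa_l$.*

*Proof.* Let $w\in\mathbb R^d$ with $\|w\|\leq\sqrt\Delta/2$. Applying $\cosh\geq1$ to each Gaussian term of $q$ gives
$$q(x,y+w)+q(x,y-w)\geq2e^{-w^\top\Sigma(x)^{-1}w/(2\Delta)}q(x,y)\geq2c_0\,q(x,y)$$
for a constant $c_0>0$. So at least one of $q(x,y\pm w)$ is at least $c_0q(x,y)$. It follows that the set
$$\mathsf D_t=\big\{y:\ |y-u_{t+\Delta}|\leq\sqrt\Delta,\ \ q(u_t,y)\geq c_0\,q(u_t,u_{t+\Delta})\big\}$$
has volume at least $c\Delta^{d/2}$.

For the $1/(2\Delta)$ times $t\in[\frac12,1)$, let
$$E_t=\big\{|V_t-u_{t+\Delta}|\leq\sqrt\Delta,\ V_{t+\Delta}\in\mathsf D_t\big\}.$$
On $E_t$, (A.2) gives $q(V_t,u_{t+\Delta})\geq c\,q(V_t,V_{t+\Delta})$, and hence $R_t\geq c$. By (A.2) and (A.3),
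$$c\Delta^{d/2}\leq\mathbb P(E_t)\leq C\Delta^{d/2},\qquad\mathbb P(E_t\cap E_{t+j\Delta})\leq C\Delta^{d/2}j^{-d/2}\quad(j\geq1).$$
The Cauchy–Schwarz inequality, applied to $\sum_t\mathbb I_{E_t}$, now yields
$$\mathbb P\Big(\bigcup_tE_t\Big)\geq\frac{c\,\Delta^{d/2-1}}{\sum_{j=1}^{1/\Delta}j^{-d/2}}\geq c\kappa_l .$$
The claim follows from (3.1). ∎

**Lemma A.2.** *Let $d\geq2$ and $\sqrt\Delta\leq\rho\leq\frac12$. Put $\mathrm{cap}(\rho)=1/\log(1/\rho)$ if $d=2$, and $\mathrm{cap}(\rho)=\rho^{d-2}$ if $d\geq3$. Say that two paths meet if they are within distance $\rho$ at some common time in $[0,2]$.*

1. *Let $Y,Y'$ be independent Euler chains, and let $Y_0'$ have a density bounded by $C_1$. Then they meet with probability at most $CC_1\mathrm{cap}(\rho)$.*
2. *Let $Y^2,\tilde Y^2$ be Euler chains that coincide up to a fixed time and then evolve independently. Let $Y^1,Y^3$ be Euler chains with uniform starting points, independent of each other and of $(Y^2,\tilde Y^2)$. Then the probability that $Y^1$ meets $Y^2$ and $Y^3$ meets $\tilde Y^2$ is at most $C\,\mathrm{cap}(\rho)^2$.*

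*Proof.* 1. Let $\mathcal N$ be the number of times $t\in[0,3]$ with $|Y_t-Y_t'|\leq\rho$. By (A.2) each $Y_t'$ has density at most $CC_1$, so $\mathbb E[\mathcal N]\leq CC_1\rho^d/\Delta$.

Now start the chains from points $y,y'$ with $|y-y'|\leq\rho$, and let $s\in[\rho^2,1]$. By (A.2), $|Y_s-y|\leq\sqrt s$ with probability at least $c$. In that case the ball of radius $\rho$ around $Y_s$ lies within distance $3\sqrt s$ of $y'$. Hence $\mathbb P(|Y_s-Y_s'|\leq\rho)\geq c\rho^ds^{-d/2}$. The strong Markov property at the first meeting gives
$$\mathbb E[\mathcal N]\geq\mathbb P(\text{meet})\,\frac{c\rho^d}{\Delta}\int_{2\rho^2}^1s^{-d/2}ds\geq\mathbb P(\text{meet})\,\frac{c\rho^d}{\Delta\,\mathrm{cap}(\rho)} .$$
Comparing the two bounds proves the claim.

2. Let $\tau_1$ and $\tau_3$ be the first meeting times of the two pairs. Condition on $(Y^1,Y^2,\tilde Y^2)$ up to a time $s\leq2$, on the event $\tau_1=s$. Then $\tilde Y^2$ continues as an Euler chain, $Y^3$ is independent of it, and $Y^3_s$ has density at most $C$. Two applications of part 1 give $\mathbb P(\tau_1\leq\tau_3\leq2)\leq C\,\mathrm{cap}(\rho)^2$. The case $\tau_3\leq\tau_1$ is symmetric. ∎

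### A.3 Results for Algorithm 1

Write $\mathbf X_k=(X_k^1,\dots,X_k^N)$, and let $\mathcal X=(\mathbf X_1,\dots,\mathbf X_T)$ collect the positions at the observation times. Given $\mathcal X$, we define a law $B_k^i$ on strands. For $k\geq2$, choose the parent $a$ with probability proportional to $g_{k-1}(X_{k-1}^a)\,m(X_{k-1}^a,X_k^i)$. Then draw the segment from $M(X_{k-1}^a,\cdot)$ conditioned to end at $X_k^i$. For $k=1$, let $B_1^i$ be $M_1$ conditioned to end at $X_1^i$. These laws appear only in the proofs and are never simulated.

Any two parent weights differ by a factor of at most $\Gamma$. Therefore
$$\frac1{\Gamma N}\leq B_k^i(\text{parent}=a)\leq\frac{\Gamma}{n+\Gamma}\leq\frac\Gamma N.\tag{A.5}$$

Now let the reference have law $\pi$, and relabel the particles of each layer by an independent uniform permutation. Call the resulting law $\mathbb Q$. Let $I_k$ be the label of the reference in layer $k$, so that $I_{k-1}=A_k^{I_k}$. This is the extended target of [2].

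**Lemma A.3.** *Under $\mathbb Q$ the following hold.*

1. *Given $\mathcal X$, the label $I_T$ and all the strands are independent. The strand $\xi_k^i$ has law $B_k^i$, and $I_T=i$ has probability proportional to $g_T(X_T^i)$.*
2. *The conditional density of any $p$ of the points in $\mathcal X$, given the others, is at most $C^p$.*

*Proof.* Let $\bar g_k=N^{-1}\sum_ig_k(X_k^i)$ and $W_k^i=g_k(X_k^i)/(N\bar g_k)$. Consider the ordinary particle filter, in which all $N$ particles are free. With respect to its law, and counting measure for $I_T$, the strands and $I_T$ have a density proportional to
$$\frac{N^{-T}\prod_{k=1}^Tg_k(X_k^{I_k})}{\prod_{k=1}^{T-1}W_k^{I_k}}=W_T^{I_T}\prod_{k=1}^T\bar g_k .$$
This is a function of $(\mathcal X,I_T)$ alone. In the ordinary filter, the strands of layer $k$ are independent given the past, and they depend on the past only through $\mathbf X_{k-1}$. So, given $\mathcal X$, all strands are independent with laws $B_k^i$. This proves part 1.

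The density of $\mathcal X$ is proportional to $\prod_k\{\bar g_k\prod_i\Phi_k(X_k^i)\}$, where
$$\Phi_1(y)=\int\nu(dx)\,m(x,y),\qquad\Phi_k(y)=\sum_aW_{k-1}^a\,m(X_{k-1}^a,y).$$
Move a single point $X_k^i$. Then $\bar g_k$ changes by a factor of at most $G$, and $\Phi_k(X_k^i)$ by a factor of at most $\Lambda^2$. Each of the $N$ factors involving $\Phi_{k+1}$ changes by a factor of at most $(1+\Gamma/N)(1+G/N)$. The density therefore changes by a factor of at most $\Gamma e^{\Gamma+G}$. Since $\mathbb T^d$ has volume one, part 2 follows. ∎

A *forest* is a set of vertices $(k,i)$ together with edges of the form $(k,i)\to(k-1,a)$, at most one leaving each vertex. A vertex with no outgoing edge is a *root*. The forest is *present* if $A_k^i=a$ for each of its edges. In that case its roots carry positions and its edges carry segments.

The *neutral law* of the forest gives its roots independent uniform positions. It then runs an Euler chain along each edge from the position of the parent, using independent noise for different edges. Let $\mathcal G_j$ be the $\sigma$-field generated by $\mathbf X_j$ and the layers $j+1,\dots,T$, and let $\mathcal G_{T+1}$ be trivial.

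**Lemma A.4.** *Consider a forest with $p$ vertices, all at times at most $j$, and with $e$ edges. For any non-negative function $f$ of its positions and segments,*
$$\mathbb E_{\mathbb Q}\big[\mathbb I_{\{\text{present}\}}\,f\,\big|\,\mathcal G_{j+1}\big]\leq C^pN^{-e}\,\mathbb E_{\mathrm{neutral}}[f].$$

*Proof.* Given $\mathcal X$ and $\mathcal G_{j+1}$, the edges are independent by Lemma A.3. Each is present with probability at most $\Gamma/N$, and it then carries an Euler chain conditioned on its two end points.

The conditional law of the layers after $j+1$ given $\mathcal X$ does not involve $\mathbf X_1,\dots,\mathbf X_j$. So, given $\mathcal G_{j+1}$, the $p$ vertex positions still have joint density at most $C^p$. Finally, for each non-root vertex at $y$ with parent at $x$, use $dy\leq\Lambda\,m(x,y)\,dy$. This turns the conditioned chains into unconditioned ones. ∎

### A.4 Results for Algorithm 3

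**Lemma A.5.** *The kernel $K^\times$ is $\pi$-reversible.*

*Proof.* Work under $\mathbb Q$ and condition on $\mathcal X$. Let $k\geq2$ and $i\neq i'$. The law $B_k^i\otimes B_k^{i'}$ has a density with respect to counting measure on the parents and Lebesgue measure on the interior points. This density is proportional to
$$p(u,v)=g_{k-1}(u_{k-1})\,g_{k-1}(v_{k-1})\prod_tq(u_t,u_{t+\Delta})\,q(v_t,v_{t+\Delta}).$$

For fixed $\chi$, Step 3 of Algorithm 2 is an involution that preserves the dominating measure. It multiplies $p$ by $\prod_{t:\chi_t=1}R_t$. It replaces $R_t$ by $1/R_t$ if $\chi_t=1$, and leaves $R_t$ unchanged otherwise. Since $R\min\{1,1/R\}=\min\{1,R\}$, the involution preserves $p(u,v)\,\mathbb P(\chi\,|\,u,v)$. So Algorithm 2 is reversible for $B_k^i\otimes B_k^{i'}$.

Each partner is used only once in a sweep, so we may retain the second outputs without changing the first. The sweep is then a composition of reversible kernels in a uniformly random order. Hence it is reversible for $\bigotimes_iB_k^i$.

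Now follow the reference and the output backwards together. The labels $I_T$ and $J_T$ are independent with the same law. The pair $(I_k,J_k)$ is determined by $(I_T,J_T)$ and by the later layers and sweeps, so it is independent of layer $k$. There are two cases.

- If $I_k\neq J_k$, the next two strands are independent with laws $B_k^{I_k}$ and $B_k^{J_k}$.
- If $I_k=J_k$, they are the strand with this label before and after a sweep, and so they form an exchangeable pair. When $k=1$ they are equal.

The initial law and all the transitions are thus symmetric in the two paths. Hence $(\mathbf z,\mathbf z')$ is exchangeable. ∎

In the next two lemmas the reference is arbitrary and fixed, with label $N$. For $k\geq2$, let $U_k$ be the strand produced by a sweep of layer $k$, whether or not Algorithm 3 uses it.

**Lemma A.6.** *For every reference, every $k\geq2$ and every value of the earlier layers:*

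1. *with probability at least $e^{-G}$, no free particle of layer $k$ has parent $N$;*
2. *with probability at least $c\min\{1,N\kappa_l\}$, the parent of $U_k$ is not $N$.*

*Proof.* A free particle chooses parent $N$ with probability at most $G/(n+G)$, and $(1+G/n)^{-n}\geq e^{-G}$. This proves part 1.

Condition on the parents, on the event in part 1, and on the order of the sweep. Each partner is then an Euler chain that is independent of everything used earlier in the sweep. By Lemma A.1, at least one crossover exchanges the parents with probability at least $1-(1-c\kappa_l)^n$. After this the parent of $u$ cannot return to $N$, because none of the remaining partners has parent $N$. ∎

The next lemma shows that $K^\times$ ignores a random set of segments of its input, and that the law of this set does not depend on the input.

**Lemma A.7.** *There are a random variable $\omega$, Markov kernels $K_\omega$ and sets $S(\omega)\subseteq\{1,\dots,T\}$ with the following properties.*

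1. *$K^\times=\mathbb E[K_\omega]$.*
2. *$K_\omega(\mathbf z,\cdot)$ does not depend on $(z_j)_{j\in S(\omega)}$.*
3. *For each $h\in\mathbb N$ there is a $c_h>0$, independent of $(T,N,l)$, such that $\mathbb P(\mathsf I\subseteq S)\geq c_h\delta$ for every interval $\mathsf I\subseteq\{1,\dots,T\}$ of at most $h$ integers.*

*Proof.* *Step 1: another way to simulate $K^\times$.* Let $\mathbf X_k^\circ=(X_k^1,\dots,X_k^n)$. The pairs $(\mathbf X_k^\circ,U_k)$ form a Markov chain, in which $U_1$ is absent. Its transition $F_k$ depends only on $\mathbf X_{k-1}^\circ$ and $(x_{k-1},z_k)$.

Given $\mathcal X$, the layers together with their sweeps are independent over $k$, and a free strand $\xi_k^i$ has law $B_k^i$. The backward pass reads exactly one of $\xi_k^1,\dots,\xi_k^n,U_k$, and the choice is determined by $J_T$ and the later layers and sweeps. So the law of the output is unchanged if we proceed as follows.

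First run the chain $(\mathbf X_k^\circ,U_k)$ and sample $J_T$. Then go backwards, using a fresh draw from $B_k^{J_k}$ when $J_k\neq N$ and using $U_k$ when $J_k=N$. If $J_1=N$, copy $z_1$.

*Step 2: marks.* Let $F_k^{\mathsf f}$ and $F_k^{\mathsf e}$ be the laws of $(\mathbf X_k^\circ,U_k)$ conditioned on the events in parts 1 and 2 of Lemma A.6, respectively. Let $\alpha_{\mathsf f}$ and $\alpha_{\mathsf e}$ be one half of the two lower bounds given there. Then
$$F_k=\alpha_{\mathsf f}F_k^{\mathsf f}+\alpha_{\mathsf e}F_k^{\mathsf e}+(1-\alpha_{\mathsf f}-\alpha_{\mathsf e})F_k^{\mathsf o}$$
for a kernel $F_k^{\mathsf o}$ with the same arguments. For $k=1$ take all three components equal to $F_1$. Let the mark $\omega_k\in\{\mathsf f,\mathsf e,\mathsf o\}$ select the component. Under $F_k^{\mathsf f}$ the law of $\mathbf X_k^\circ$ does not involve the reference. In that case we postpone drawing $U_k$ until it is needed.

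Put $\beta=n/(n+\Gamma)$. By (A.5), for $k\geq2$ and $i<N$ we can write
$$B_k^i=\beta\,B_k^i(\,\cdot\,|\,\text{parent}\neq N)+(1-\beta)\tilde B_k^i .$$
The first component does not involve the reference, and the second involves it only through $x_{k-1}$. Let $\eta_k\in\{0,1\}$ select the component, with $\eta_k=1$ for the first. Split the law of $J_T$ in the same way, with mark $\eta_{T+1}$.

The mixture weights are constants, so all the marks can be drawn independently in advance. Let $\omega$ collect them, and let $K_\omega$ be the law of the output given $\omega$. This gives property 1.

*Step 3: the ignored segments.* Define $O\subseteq\{1,\dots,T\}$ backwards. Put $T\in O$ if and only if $\eta_{T+1}=1$, and
$$k-1\in O\iff\eta_k=1\ \text{ and }\ (k\in O\text{ or }\omega_k=\mathsf e).$$
Then $k\in O$ implies $J_k\neq N$, by backward induction. Indeed, suppose that $k-1\in O$. If $J_k\neq N$, then $\eta_k=1$ forces $J_{k-1}\neq N$. If $J_k=N$, then $k\notin O$, so $\omega_k=\mathsf e$ and again $J_{k-1}\neq N$.

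With the convention $\omega_{T+1}=\mathsf f$, set
$$S=\{j\in O:\ \omega_j=\omega_{j+1}=\mathsf f\}.$$
The segment $z_j$ can enter the procedure in only three ways: through $F_j$ or $F_{j+1}$, through the draw that produces $J_j$, or by being copied when $j=1$ and $J_1=N$.

Let $j\in S$. Then $\eta_{j+1}=1$, and also $j+1\in O$ if $j<T$. The points $\mathbf X_j^\circ$ and $\mathbf X_{j+1}^\circ$ are drawn without reading the reference. Neither $J_j$ nor $J_{j+1}$ equals $N$, so $U_j$ and $U_{j+1}$ are not needed and $z_j$ is not copied. The label $J_j$ is drawn from the component that does not involve the reference. Hence $z_j$ is never read, which is property 2.

*Step 4: the size of $S$.* The probabilities $p_k=\mathbb P(k\in O)$ satisfy
$$p_T=\beta,\qquad p_{k-1}=\beta\{\alpha_{\mathsf e}+(1-\alpha_{\mathsf e})p_k\}.$$
This increasing map has the fixed point $p_\ast=n\alpha_{\mathsf e}/(\Gamma+n\alpha_{\mathsf e})\leq\beta$. So $p_k\geq p_\ast\geq c\delta$ for every $k$.

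An interval $\{s,\dots,t\}$ lies in $S$ whenever the following three conditions hold:

- $\omega_s=\dots=\omega_{t+1}=\mathsf f$;
- $\eta_{s+1}=\dots=\eta_{t+1}=1$;
- $t=T$ or $t+1\in O$.

The last condition involves only marks with index at least $t+2$, so the three are independent. Their joint probability is at least $\alpha_{\mathsf f}^{h+1}\beta^hp_\ast$. Since $\beta\geq1/(1+\Gamma)$, property 3 follows. ∎

**Lemma A.8.** *If $\mathbf z\sim\pi$ and $\mathbf z'\sim K^\times(\mathbf z,\cdot)$, then*
$$\mathbb P(x_1'\neq x_1)\leq CN^2\Delta^{d/2-1}+e^{-(T-1)/(\Gamma N)}.$$

*Proof.* By (A.1), both $\int\sqrt{q(x,y)}\,dx$ and $\int\sqrt{q(x,y)}\,dy$ are at most $C\Delta^{d/4}$. Let $Y,Y'$ be independent Euler chains with uniform starting points. The inner integral below is at most one, and $Y'_t$ has bounded density, so
$$\mathbb E\big[\sqrt{R_t(Y,Y')}\big]=\mathbb E\Big[\Big(\int\sqrt{q(Y_t,y)\,q(Y_t',y)}\,dy\Big)^2\Big]\leq C\Delta^{d/2}.$$

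Work under $\mathbb Q$. Given $\mathcal X$, each value of $I_k$ has probability at most $\Gamma/N$. By the proof of Lemma A.5, layer $k$ has conditional law $\bigotimes_iB_k^i$ before each crossover of a sweep. A crossover changes the parent only if the two parents differ and some $\chi_t$ equals one. Using $\min\{1,R\}\leq\sqrt R$, we get
$$\mathbb Q(I_k=J_k,\ I_{k-1}\neq J_{k-1})\leq\frac\Gamma N\sum_{i\neq i'}\mathbb E_{\mathbb Q}\Big[\mathbb I_{\{A_k^i\neq A_k^{i'}\}}\sum_t\sqrt{R_t(\xi_k^i,\xi_k^{i'})}\Big]\leq CN\Delta^{d/2-1}.$$
The last step applies Lemma A.4 to at most $N^4$ forests, each with two roots and two edges.

If $I_k\neq J_k$, the two parents coincide with probability at least $1/(\Gamma N)$, by (A.5). Therefore
$$\mathbb Q(I_{k-1}\neq J_{k-1})\leq\Big(1-\frac1{\Gamma N}\Big)\mathbb Q(I_k\neq J_k)+CN\Delta^{d/2-1}.$$
Iterating from $k=T$ down to $k=2$ gives the claim. ∎

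### A.5 Results Associated to the Smoother

For $S\subseteq\{1,\dots,T\}$, let $\zeta_{S^c}$ be the law of $(z_j)_{j\notin S}$ under $\zeta$.

**Lemma A.9.** *There is an integer $h$, depending only on $\Lambda$, with the following property. Let $S$ be a random subset of $\{1,\dots,T\}$ with $\mathbb P(\mathsf I\subseteq S)\geq p$ for every interval $\mathsf I$ of at most $h$ integers. Then for every $\zeta$,*
$$\mathbb E\big[\mathrm{KL}(\zeta_{S^c}|\pi_{S^c})\big]\leq(1-p/2)\,\mathrm{KL}(\zeta|\pi).$$

*Proof.* We may assume that $D=\mathrm{KL}(\zeta|\pi)$ is finite. For functions $U,W$ of the path, consider the relative entropy between the conditional laws of $U$ given $W$ under $\zeta$ and under $\pi$. Let $D(U|W)$ be its $\zeta$-average, and write $D(U)$ when there is no conditioning. We use the chain rule and the following consequence of convexity:
$$D(U|W)\leq D(U|W,W')\quad\text{if }U\text{ and }W'\text{ are independent given }W\text{ under }\pi.\tag{A.6}$$
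Write $x_{1:j}=(x_1,x_2,\dots,x_j)$ for the positions at integer times, and put $D_j=D(x_j|x_{1:j-1})$. Then $\sum_jD_j\leq D$.

*Step 1.* We show that there are $\vartheta<1$ and $C_1\geq1$, depending only on $\Lambda$, such that for integers $0\leq s<j<T$,
$$D(x_{j+1}|x_{1:s})\leq\vartheta\,D(x_j|x_{1:s})+C_1D_{j+1}.\tag{A.7}$$

By (A.3) and (A.4), the sequence $(x_j)$ is a Markov chain under $\pi$. Its kernels satisfy $P_j(x,\cdot)\leq H\,P_j(x',\cdot)$ for all $x,x'$, with $H=\Lambda^4$. Condition on $x_{1:s}$, and let $\zeta_j$ and $\pi_j$ be the two conditional laws of $x_j$. Put $\lambda=\zeta_jP_j$ and $f=d\lambda/d\pi_{j+1}$, so that $1/H\leq f\leq H$.

The kernel $P_j$ is a mixture in which a constant kernel has weight $1/H$. Convexity and the data processing inequality therefore give
$$\mathrm{KL}(\lambda|\pi_{j+1})\leq(1-1/H)\,\mathrm{KL}(\zeta_j|\pi_j).$$
For $\epsilon>0$, the variational formula for relative entropy gives
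$$\mathrm{KL}(\zeta_{j+1}|\pi_{j+1})=\mathrm{KL}(\zeta_{j+1}|\lambda)+\zeta_{j+1}(\log f)\leq\Big(1+\frac1\epsilon\Big)\mathrm{KL}(\zeta_{j+1}|\lambda)+\frac1\epsilon\log\pi_{j+1}(f^{1+\epsilon}).$$
For $0<y\leq H$, comparison of second derivatives shows that
$$y^{1+\epsilon}-1-(1+\epsilon)(y-1)\leq\epsilon(1+\epsilon)H^\epsilon\,(y\log y-y+1).$$
Hence
$$\log\pi_{j+1}(f^{1+\epsilon})\leq\pi_{j+1}(f^{1+\epsilon})-1\leq\epsilon(1+\epsilon)H^\epsilon\,\mathrm{KL}(\lambda|\pi_{j+1}).$$
By convexity, the $\zeta$-average of $\mathrm{KL}(\zeta_{j+1}|\lambda)$ over $x_{1:s}$ is at most $D_{j+1}$. This proves (A.7) with $C_1=1+1/\epsilon$ and $\vartheta=(1+\epsilon)H^\epsilon(1-1/H)$, which is less than one for small $\epsilon$.

*Step 2.* Take $h\geq2C_1/(1-\vartheta)$. For $r\in\{1,\dots,h\}$, let $V_r$ consist of the $x_k$ with $k\in\{1,\dots,T\}$ and $k\equiv r\pmod h$. By the chain rule, (A.6) and iteration of (A.7),
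$$\sum_{r=1}^hD(V_r)\leq\sum_{k=1}^TD\big(x_k\,|\,x_{1:(k-h)^+}\big)\leq C_1\sum_{k=1}^T\sum_{j=1}^k\vartheta^{k-j}D_j\leq\frac{hD}2 .$$
So there is an $r$ for which $V=V_r$ satisfies $D(V)\leq D/2$.

*Step 3.* Cut $\{1,\dots,T\}$ just after each $k\equiv r\pmod h$. This gives intervals $\mathsf I_1,\mathsf I_2,\dots$ of at most $h$ integers each. Under $\pi$, the blocks $z_{\mathsf I_i}$ are independent given $V$. Put
$$E_i=D(z_{\mathsf I_i}\,|\,V,z_{\mathsf I_1},\dots,z_{\mathsf I_{i-1}}),$$
so that $\sum_iE_i=D-D(V)$. The segments outside $S$ are a function of the blocks with $\mathsf I_i\not\subseteq S$. The chain rule and (A.6) therefore give
$$\mathrm{KL}(\zeta_{S^c}|\pi_{S^c})\leq D(V)+\sum_{i:\,\mathsf I_i\not\subseteq S}E_i .$$
The expectation of the right side is at most $(1-p)D+pD(V)\leq(1-p/2)D$. ∎

### A.6 Results Associated to General Selection Rules

Let $d\geq2$ and $\sqrt\Delta\leq\rho\leq\frac12$. Consider the points $(t,i)$ with $t\geq1$, where $(t,i)$ has position $X_t^i$. The *predecessor* of $(t+\Delta,i)$ is $(t,A_{t+1}^i)$ if $t$ is an integer, and $(t,i)$ otherwise. Draw an arrow from $(t+\Delta,i)$ to every point at time $t$ that lies within distance $\rho$ of this predecessor, including the predecessor itself.

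Fix an integer $\tau\leq T$. For integers $1\leq j\leq\tau$, let $\mathcal R_j$ be the set of $i$ such that $(j,i)$ can be reached along arrows from some point at time $\tau$. This set is non-empty and $\mathcal G_j$-measurable. Its size does not depend on the labelling of the particles.

**Lemma A.10.** *There is a constant $c_1\in(0,1)$ such that, if $N^2\mathrm{cap}(\rho)\leq c_1$, then for $1\leq k\leq\tau$,*
$$\mathbb E_{\mathbb Q}\big[|\mathcal R_k|-1\big]\leq2Ne^{-(\tau-k)/(2\Gamma N)}+CN^2\mathrm{cap}(\rho).$$

*Proof.* Put $w_j=\mathbb E_{\mathbb Q}[|\mathcal R_j|-1]$ and $\varepsilon=1/(\Gamma N)$. Fix $j$ with $2\leq j\leq\tau-1$. Let $\mathcal P\subseteq\mathcal R_{j-1}$ be the set of parents of the elements of $\mathcal R_j$.

*Step 1: coalescence.* Condition on $\mathcal X$ and $\mathcal G_j$, and fix one element of $\mathcal R_j$. By Lemma A.3 and (A.5), each other element shares its parent with probability at least $\varepsilon$. Hence
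$$\mathbb E_{\mathbb Q}\big[|\mathcal P|-1\big]\leq(1-\varepsilon)w_j.\tag{A.8}$$

*Step 2: branching.* The *clan* of $a$ consists of $(j-1,a)$ and all its descendants up to time $j+1$. The clans partition the points with times in $[j-1,j+1]$. For $a\neq b$, write $a\sim b$ if the two clans contain points within distance $\rho$ at a common time. Write $a\approx b$ if this happens at a time before $j$. An arrow either stays in a clan or joins two clans related by $\sim$.

Let $\deg(a)$ be the number of $b$ with $b\approx a$. Let $\Theta$ be the number of ordered triples of distinct labels with $a_1\sim a_2\sim a_3$.

Take $b\in\mathcal R_{j-1}\setminus\mathcal P$. There is a chain of arrows from some $(j+1,i)$ with $i\in\mathcal R_{j+1}$, through some $(j,i')$ with $i'\in\mathcal R_j$, to $(j-1,b)$. The parent $a$ of $i'$ lies in $\mathcal P$, so $a\neq b$. There are two cases.

- The connected component of $b$ under $\sim$ has at least three elements. Then $b$ belongs to a triple counted by $\Theta$.
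- The component is $\{a,b\}$. Then $a\approx b$, and $(j+1,i)$ lies in one of these two clans.

Writing $a(i)$ for the clan of $(j+1,i)$, we obtain
$$|\mathcal R_{j-1}\setminus\mathcal P|\leq3\Theta+2\sum_{i\in\mathcal R_{j+1}}\deg(a(i)).\tag{A.9}$$

A triple counted by $\Theta$ is witnessed by four lines of descent, each of at most two edges. One starts from $a_1$, two from $a_2$ and one from $a_3$. They form a forest with three roots and $e\leq8$ edges. There are finitely many shapes, and each has at most $N^{3+e}$ labellings. Under the neutral law, prolong each line independently to length two. Lemma A.4 and part 2 of Lemma A.2 then give
$$\mathbb E_{\mathbb Q}[\Theta]\leq CN^3\mathrm{cap}(\rho)^2\leq CN\,\mathrm{cap}(\rho).$$

For the sum in (A.9), condition on $\mathcal X$, layer $j$ and $\mathcal G_{j+1}$. This determines $\mathcal R_{j+1}$ and the function $\deg$. Each $A_{j+1}^i$ still takes any given value with probability at most $\Gamma/N$. So the sum has expectation at most
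$$\frac\Gamma N\,\mathbb E_{\mathbb Q}\big[|\mathcal R_{j+1}|\,\Xi\big],\qquad\text{where }\ \Xi=\sum_{i'=1}^N\deg(A_j^{i'}).$$
Each contribution to $\Xi$ is witnessed by a forest with two roots and $e\leq3$ edges, whose vertices lie at times $j-1$ and $j$. Each shape has at most $N^{2+e}$ labellings. Lemma A.4 and part 1 of Lemma A.2 give $\mathbb E_{\mathbb Q}[\Xi\,|\,\mathcal G_{j+1}]\leq CN^2\mathrm{cap}(\rho)$. The sum in (A.9) therefore has expectation at most $CN\,\mathrm{cap}(\rho)(1+w_{j+1})$.

*Step 3: the recursion.* Combine (A.8) with Step 2. If $c_1$ is small enough, then for a constant $C_2$,
$$w_{j-1}\leq(1-\varepsilon)w_j+\frac\varepsilon4w_{j+1}+C_2N\,\mathrm{cap}(\rho).$$
The number $r=1-\varepsilon/2$ is at least $\frac12$ and satisfies $(1-\varepsilon)r+\varepsilon/4\leq r^2$. Starting from $w_\tau,w_{\tau-1}\leq N$, backward induction gives
$$w_k\leq2Nr^{\tau-k}+2C_2N\,\mathrm{cap}(\rho)/\varepsilon ,$$
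which is the claim. ∎

### A.7 Proof of Theorems 4.1 and 4.2

Under $\pi$ the point $x_1$ has a density. So there is a function $f$ of $x_1$ with values $\pm1$ and mean zero. For any $\pi$-invariant $K$, with $\mathbf z\sim\pi$ and $\mathbf z'\sim K(\mathbf z,\cdot)$,
$$\mathrm{Gap}(K)\leq1-\pi(f\,Kf)\leq2\,\mathbb P(x_1'\neq x_1).\tag{A.10}$$

*Proof of Theorem 4.2.* Let $\rho=C_3\sqrt{l\Delta}$. By the Gaussian tail bound, we can choose $C_3\geq1$ so that an Euler step from any point has length greater than $\rho/2$ with probability at most $C\Delta^{d+2}$.

We may assume that $N^2\bar\kappa_l$ is below a small constant, since otherwise (4.2) is trivial. This forces $l$ to be large. Hence $\rho\leq\frac12$, $\mathrm{cap}(\rho)\leq C\bar\kappa_l$ and $N^2\mathrm{cap}(\rho)\leq c_1$.

Put $L=\lceil2\Gamma dNl\rceil$ and $\tau=\min\{T,k+L\}$. Let $\mathcal B$ be the event that some strand, or the output path, makes a step longer than $\rho/2$ during $[k,\tau]$. The free strands are Euler chains. The reference has law $\pi$, and so does the output, because the rule is valid. By (A.4) and a union bound,
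$$\mathbb P(\mathcal B)\leq CNL\Delta^{d+1}\leq CN^2\bar\kappa_l .$$

Suppose that $\mathcal B$ does not occur. Let the output use the points $(t+\Delta,i)$ and $(t,i')$, where $k\leq t<\tau$. Both $(t,i')$ and the predecessor of $(t+\Delta,i)$ lie within distance $\rho/2$ of $X_{t+\Delta}^i$. So there is an arrow from $(t+\Delta,i)$ to $(t,i')$. It follows that the label of the output at time $k$ belongs to $\mathcal R_k$. The label of the reference also belongs to $\mathcal R_k$. Thus $x_k'\neq x_k$ implies $|\mathcal R_k|\geq2$.

By Markov's inequality and Lemma A.10,
$$\mathbb P(x_k'\neq x_k)\leq CN^2\bar\kappa_l+2Ne^{-(\tau-k)/(2\Gamma N)}.$$
If $\tau=T$, this is (4.2). Otherwise the last term is at most $2N\Delta^d\leq CN^2\bar\kappa_l$, and (4.2) again follows. The bound on the gap follows from (A.10). ∎

*Proof of Theorem 4.1.* Reversibility is Lemma A.5. In particular $\pi K^\times=\pi$. Take $h$ from Lemma A.9. Joint convexity of relative entropy, the data processing inequality, and Lemmas A.7 and A.9 give
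$$\mathrm{KL}(\zeta K^\times|\pi K^\times)\leq\mathbb E\big[\mathrm{KL}(\zeta K_\omega|\pi K_\omega)\big]\leq\mathbb E\big[\mathrm{KL}(\zeta_{S^c}|\pi_{S^c})\big]\leq\Big(1-\frac{c_h\delta}2\Big)\mathrm{KL}(\zeta|\pi).$$
This is (4.1).

Apply (4.1) to $\zeta=(1+\epsilon f)\pi$, where $f$ is bounded and $\pi(f)=0$. By reversibility, $\zeta K^\times=(1+\epsilon K^\times f)\pi$. Letting $\epsilon\to0$ gives
$$\|K^\times f\|_{L^2(\pi)}^2\leq(1-c\delta)\|f\|_{L^2(\pi)}^2 .$$
Such $f$ are dense among the mean-zero functions in $L^2(\pi)$, so $\mathrm{Gap}(K^\times)\geq c\delta/2$ for every $T$.

It remains to bound the gap from above. It is always at most one, which settles the case $d=1$. For $d=2$, let $T\to\infty$ in Theorem 4.2. For $d\geq3$, let $T\to\infty$ in Lemma A.8 and use (A.10). ∎
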